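# High-Dimensional Tensor Discriminant Analysis with Entries Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality theory for tensor discriminant analysis with incomplete data assumes that entries are missing completely at random. We study self-masking, where each entry is recorded with a probability that is an unknown function of its own value. These functions may differ between entries and may vanish on unknown sets. The covariance, the mean difference and the Bayes error are then not identifiable in general. We prove that a Tucker low-rank discriminant tensor can nevertheless be estimated at the complete-data minimax rate $\mathrm{DF}/n$, where $\mathrm{DF}$ counts its degrees of freedom. This holds without logarithmic losses or a signal-strength condition, provided that no mode is much larger than the product of the others. Locating the decision threshold is harder. With $d$ entries per tensor and $N\le n$ additional complete unlabeled tensors, the minimax excess misclassification risk has order $\mathrm{DF}/n+\min\{d/n,1/(N+1)\}$, capped at one. The proofs use local density ratios that do not involve the mechanism, and an identity that removes the unidentifiable variances from the discriminant tensor.

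**Keywords:** tensor classification; linear discriminant analysis; missing not at random; self-masking; Tucker low-rank; minimax rate

## 1 Introduction

Images, sensor arrays and space-time panels are naturally stored as tensors, and they are rarely complete. Often an entry is lost because of its value: a detector saturates, a concentration falls below a detection limit, or an implausible reading is deleted. Averages of the recorded values are then biased, however large the sample.

Chen, Han and Li (2024) developed an optimality theory for tensor linear discriminant analysis (LDA) with incomplete training data. Their model has a Kronecker covariance and a Tucker low-rank discriminant tensor. They estimate the means and covariances from the recorded entries and then exploit the low rank. Their analysis requires the mask to be independent of the data.

In this paper, we ask what can be learned in the same model when each entry decides its own missingness through an unknown function. This adds one infinite-dimensional nuisance parameter per entry. It also rules out estimating the means and covariances first, since the observed distribution need not determine them. We show that the discriminant tensor is still estimable at the complete-data rate. The cost of self-masking falls on a single scalar, the decision threshold, and we determine that cost up to constants.

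### 1.1 Our Contribution

*Methodological Innovations.* We propose Tensor LDA-SM, a procedure for self-masked tensors that never estimates the mechanism. It fits density ratios for single entries and for pairs of entries, in which the mechanism cancels. These ratios determine a variance only to the extent that its entry is correlated with others. We derive an equation for the discriminant tensor in which each variance is multiplied by exactly those correlations. The equation is stable whether the variances are well identified, weakly identified or unidentified.

*Theoretical Advancements.* Suppose that the largest mode size satisfies $d_{\max}^2\lesssim d$. This includes square matrices and all tensors with comparable mode sizes. We prove that the minimax rates are

$$
\min\Big\{1,\frac{\mathrm{DF}}{n}\Big\}
\qquad\text{and}\qquad
\min\Big\{1,\ \frac{\mathrm{DF}}{n}+\min\Big(\frac dn,\frac1{N+1}\Big)\Big\}
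\tag{1.1}
$$

for the squared error of the discriminant tensor and for the excess misclassification risk, respectively. Thus, when $\mathrm{DF}\ll n\le d$, self-masked data reveal the optimal discriminant direction, yet no classifier trained on them alone is uniformly consistent. About $n/\mathrm{DF}$ complete unlabeled tensors restore the complete-data rate.

### 1.2 Related Work

The closest work is Chen, Han and Li (2024), which builds on tensor LDA (Pan et al., 2019) and on vector LDA with data missing completely at random (Cai and Zhang, 2019). Their masks may be dependent across entries but must be independent of the data. Ours are conditionally independent across entries but may depend on the hidden values. Reyero Lobo et al. (2024) study pattern-by-pattern LDA, including a model that is Gaussian within each missingness pattern.

Bhattacharyya et al. (2025) learn a self-censored Gaussian from univariate and bivariate subproblems. They assume that the censoring sets are known, and their sample size is quadratic in the dimension. For unknown mechanisms, identification has been obtained from restrictions on the mechanism, a latent factor structure, or completeness conditions (Miao et al., 2016; Sportisse et al., 2020; Li et al., 2023). We do not assume identification. Some restriction on the dependence of the mask is still needed. In the realisable contamination model of Ma et al. (2024), accurate mean estimation with partial masks can require exponentially many samples (Caramanis et al., 2026).

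Several of our tools are classical. Ratios are used to cancel an unknown base measure by Qin (1998), Liang and Qin (2000) and Yang et al. (2018). The bias correction is the generalized jackknife of Schucany et al. (1971), and the low-rank step follows Zhang and Xia (2018). Bennett et al. (2022) study well-identified functionals of weakly identified parameters, and Song (2026) studies slopes under weak Gaussian selection. To our knowledge, the reduction in Section 3.2 and the rates (1.1) are new.

### 1.3 Organization

Section 2 sets up the model, Section 3 describes the procedure, and Section 4 states the main results. Section 5 treats computation and ranking, and Section 6 concludes. The proofs and technical lemmas are in the appendices. The paper contains no numerical study.

## 2 Tensor Classification

### 2.1 Preliminary on Tensor Statistics

Tensors lie in $\mathbb R^{d_1\times\cdots\times d_M}$, with $M\ge2$ and $d_m\ge2$, and are identified with their vectorizations. Put $d=\prod_m d_m$, $d_{-m}=d/d_m$ and $d_{\max}=\max_m d_m$. We write $\times_m$ for the mode-$m$ product, $\mathrm{mat}_m$ for the mode-$m$ unfolding, $\odot$ for the entrywise product and $\mathbf I$ for the identity matrix. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ are Euclidean, spectral and Frobenius.

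Entries are indexed by multi-indices $I,J$. We write $I\sim J$ when they differ in exactly one position. The symbol $[x]_a^b$ denotes $x$ clipped to $[a,b]$, and $x/0$ is read as $0$.

Fix Tucker ranks $(r_1,\dots,r_M)$ and put $r=\prod_m r_m$. As always for Tucker ranks, $1\le r_m\le\min(d_m,r/r_m)$. Define

$$\mathrm{DF}=r+\sum_{m=1}^M d_mr_m,\qquad\text{so that}\qquad d_{\max}\le \mathrm{DF}\le(M+1)d .$$

### 2.2 Classification with Self-Masked Data

The label $Y\in\{1,2\}$ is uniform, and $\mathcal X\mid Y=y\sim N(\mathcal M_y,\Sigma)$ with $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$. Put

$$\mathcal M=\tfrac12(\mathcal M_1+\mathcal M_2),\qquad \mathcal D=\mathcal M_2-\mathcal M_1,\qquad \mathcal B=\mathcal D\times_{m=1}^M\Sigma_m^{-1},\qquad \Delta^2=\langle\mathcal B,\mathcal D\rangle .$$

As in Chen, Han and Li (2024), the test tensor $\mathcal Z$ is complete. The Bayes rule chooses class 2 when $\langle\mathcal B,\mathcal Z-\mathcal M\rangle\ge0$. Let $\mathcal E(\delta)$ be the misclassification probability of a rule $\delta$ minus that of the Bayes rule.

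The training data are $n$ independent masked tensors from each class. Entry $I$ is recorded when $\mathcal S_I=1$. We may also have $N\ge0$ independent complete tensors from the mixture, without labels.

**Assumption 2.1 (Self-masking).** Given $(\mathcal X,Y)$, the indicators $\mathcal S_I$ are independent and
$$\mathbb P(\mathcal S_I=1\mid\mathcal X,Y)=p_I(\mathcal X_I),$$
where the $p_I:\mathbb R\to[0,1]$ are unknown measurable functions. For some $p_0\in(0,1)$, we have $\mathbb P(\mathcal S_I=1\mid Y=y)\ge p_0$ for all $I$ and $y$.

**Assumption 2.2.** For some $C_0\ge2$, the eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0]$ and the entries of $\mathcal M_1,\mathcal M_2$ lie in $[-C_0,C_0]$. The Tucker rank of $\mathcal B$ is at most $(r_1,\dots,r_M)$.

Let $\mathcal H$ be the set of models $(\mathcal M_1,\mathcal M_2,\Sigma,(p_I))$ that satisfy both assumptions and $C_0^{-1}\le\Delta\le C_0$. Throughout, positive constants $c,C$ depend only on $(M,C_0,p_0)$. The procedure may use these three numbers and the ranks.

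**Remark 1 (The model is not identifiable).** Let $\mathcal U$ be the tensor whose entries all equal $d^{-1/2}$. Take $\Sigma=s\mathbf I$ and $\mathcal M_2=-\mathcal M_1=s\,\mathcal U/2$. Put $p_*=(1+p_0)/2$, and choose $L_*$ with $p_*\mathbb P(|N(\frac12,1)|\le L_*)>p_0$. For $s$ near one, the mechanism
$$p_I(x)=p_*\,1\{|x|\le L_*\}\,\sqrt s\,\exp\Big\{\Big(\frac1s-1\Big)\frac{x^2}2+\frac{s-1}{8d}\Big\}$$
satisfies Assumption 2.1. Multiplying it by the Gaussian densities shows that the law of the training data does not depend on $s$. Hence $\Sigma$, $\mathcal D$, $\Delta=\sqrt s$ and the Bayes error are not identifiable. The discriminant tensor equals $\mathcal U$ for every $s$.

## 3 Tensor LDA-SM with Tucker Low-Rank Structure

In this section, assume $n\ge n_*:=\max(d_{\max},6M+6)$.

### 3.1 Mechanism-Free Local Statistics

Choose a constant $L$ such that $\mathbb P(|\mathcal X_I|>L\mid Y)\le p_0/2$ under Assumption 2.2, and discard recorded values outside $[-L,L]$. The result is again self-masking, with recording probabilities at least $p_0/2$. We keep the notation $p_I$ for it.

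Write $\sigma_I^2=\Sigma_{II}$, $\rho_{IJ}=\Sigma_{IJ}/(\sigma_I\sigma_J)$ and $w_{IJ}=1-\rho_{IJ}^2$. For $I\ne J$ we have $w_{IJ}\ge C_0^{-2}$. Let $g_I^{(y)}$ be $p_I$ times the class-$y$ density of $\mathcal X_I$. It is the sub-probability density of the recorded value. Define $g^{(y)}_{IJ}$ likewise for two entries recorded together. The functions $p_I$ appear equally on both sides of the identities

$$g_I^{(2)}(x)=g_I^{(1)}(x)\exp(\theta_Ix-\alpha_I),\tag{3.1}$$

$$g_{IJ}^{(y)}(x,x')=g_I^{(y)}(x)\,g_J^{(y)}(x')\exp\Big(\kappa_{IJ}xx'-\frac{\nu_{IJ}}2x^2-\frac{\nu_{JI}}2x'^2-\ell^{(y)}_{IJ}x-\ell^{(y)}_{JI}x'+c^{(y)}_{IJ}\Big).\tag{3.2}$$

The coefficients are therefore those of Gaussian density ratios:

$$\theta_I=\frac{\mathcal D_I}{\sigma_I^2},\quad \alpha_I=\theta_I\mathcal M_I,\quad \kappa_{IJ}=\frac{\rho_{IJ}}{w_{IJ}\sigma_I\sigma_J},\quad \nu_{IJ}=\frac{\rho_{IJ}^2}{w_{IJ}\sigma_I^2},\quad \ell_{IJ}^{(y)}=\kappa_{IJ}\mathcal M_{y,J}-\nu_{IJ}\mathcal M_{y,I}.\tag{3.3}$$

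A *local problem* is (3.1) for one entry, or (3.2) for one class and one unordered pair $I\sim J$. Each has the form $d\mathsf P_1=e^{\eta^\top f}d\mathsf P_0$, where $f$ lists two or six monomials up to fixed factors. There is a constant $R$ with $\|\eta\|\le R-1$. For a pair, we also have $\|\eta\|\le C|\rho_{IJ}|$.

Group the data into independent *units*, each holding two tensors $\mathcal X^{y,1},\mathcal X^{y,2}$ from each class $y$. One unit gives unbiased estimates $\hat{\mathsf P}_1,\hat{\mathsf P}_0$ of the two measures. They put mass $1/2$ on each of the following points, for $a=1,2$, whenever that point is fully recorded.

| Problem | $\hat{\mathsf P}_1$ | $\hat{\mathsf P}_0$ |
|---|---|---|
| (3.1) | $\mathcal X_I^{2,a}$ | $\mathcal X_I^{1,a}$ |
| (3.2) | $(\mathcal X_I^{y,a},\mathcal X_J^{y,a})$ | $(\mathcal X_I^{y,a},\mathcal X_J^{y,3-a})$ |

The convex loss of the unit is
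$$\mathcal L(\eta')=\int e^{\eta'^\top f}d\hat{\mathsf P}_0-\int\eta'^\top f\,d\hat{\mathsf P}_1 .$$
Its expected gradient vanishes at $\eta$.

Put $b=\lfloor n/(6M+6)\rfloor$ and form three disjoint folds of $(M+1)b$ units. Within a fold, let $\hat\eta_{(k)}$ minimize the total loss of the first $k$ units over $\|\eta'\|\le R$, taking the minimizer of least norm. The *local estimator* of that fold is

$$\tilde\eta=\sum_{i=1}^{M+1}c_i\,\hat\eta_{(ib)},\qquad\text{where}\quad\sum_ic_i=1,\qquad\sum_ic_i\,i^{-s}=0\quad(1\le s\le M).\tag{3.4}$$

This extrapolation removes the leading bias terms, which would otherwise accumulate over the many local problems.

Put $T_{IJ}=\ell_{IJ}^{(2)}-\ell_{IJ}^{(1)}$ and $\ell_{IJ}=(\ell_{IJ}^{(1)}+\ell_{IJ}^{(2)})/2$. A tilde marks an estimate obtained from (3.4). For $\kappa$ and $\nu$ we use the class-1 problem.

### 3.2 Discriminant Tensor with Tucker Low-Rankness

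Let $\Theta=(\theta_I)$ and $A_m=\mathrm{diag}(\Sigma_m)^{-1}\Sigma_m$. Then
$$\Theta=\mathcal B\times_{m=1}^MA_m,\qquad \|A_m\|_2\le C_0^2,\qquad\|A_m^{-1}\|_2\le C_0^2 .\tag{3.5}$$
The bounds hold because $A_m$ is unchanged when $\Sigma_m$ is rescaled to be the covariance of one mode-$m$ fibre. Thus $\Theta$ has the same Tucker rank as $\mathcal B$, and it remains to apply the matrices $A_m^{-1}$ to it.

Fix a mode $m$ and write $I=(j,t)$, with $j\le d_m$ and $t\le d_{-m}$. The Kronecker structure gives $\sigma^2_{(j,t)}=v_j/\gamma_t$, where we normalize the $\gamma_t$ to have average one. Then $v_j\in[C_0^{-1},C_0]$, since it is a harmonic mean of variances. The within-fibre quantities $\rho_{jk}$ and $w_{jk}$ do not depend on $t$.

Let $V=\mathrm{diag}(v_j)$, and let $K$ be the symmetric matrix with zero diagonal and entries $K_{jk}=\rho_{jk}/\sqrt{v_jv_k}$. Then $A_m=\mathbf I+KV$. With $W=VA_m^{-1}$ and $Q=KVK$, we have

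$$A_m^{-1}=\mathbf I-KW,\qquad (K+Q)W=KV,\qquad K+Q=A_mK.\tag{3.6}$$

Both $K$ and $W$ lie in the ball $\mathbb K$ of matrices with spectral norm at most $2C_0^3$.

Put $\Theta_m=\mathrm{mat}_m(\Theta)$. The equation $(K+Q)W\Theta_m=KV\Theta_m$ may be arbitrarily ill-posed for $W$. By the last identity in (3.6), it is well-posed for $KW\Theta_m$, which is all we need. So it suffices to estimate $K$, $Q$ and $KV\Theta_m$.

Let $\kappa_{jk}$ and $\nu_{jk}$ be the averages over $t$ of $\kappa_{(j,t),(k,t)}$ and $\nu_{(j,t),(k,t)}$. Let $T_{jk}$ be the row vector $(T_{(j,t),(k,t)})_t$, and let $\theta_j$ be the $j$th row of $\Theta_m$. Use the same notation for the estimates. For $j=k$, set $\kappa,\nu,T$ and their estimates to zero, and set $w_{jj}=1$. By (3.3),

$$\kappa_{jk}=\frac{K_{jk}}{w_{jk}},\qquad \nu_{jk}=\frac{K_{jk}^2v_k}{w_{jk}},\qquad T_{jk}=\kappa_{jk}v_k\theta_k-\nu_{jk}v_j\theta_j .\tag{3.7}$$

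Algorithm 1 turns these relations into estimates. In it, $\hat K_k$ denotes the $k$th column of $\hat K$.

> **Algorithm 1 (Tensor LDA-SM).**
>
> 1. From fold 1, let $\hat\Theta$ be a best Frobenius approximation of $\tilde\Theta$ with Tucker rank at most $(r_1,\dots,r_M)$. Then run steps 2–4 for each mode $m$.
>
> 2. From fold 1, set $\hat w_{jk}=\big[1-\tilde\nu_{jk}\,[\tilde\nu_{kj}/\tilde\kappa_{jk}^2]_0^{C_0}\big]_{C_0^{-2}}^{1}$. Let $\hat K$ be the Frobenius projection of $\hat w\odot\tilde\kappa$ onto $\mathbb K$. Choose unit vectors $u_k=(u_{jk})_j$ with $\hat K_k=\|\hat K_k\|u_k$. Let $\Pi$ be the projector onto the row space of $\hat\Theta_m$.
>
> 3. From fold 2, set $F=\hat w\odot\tilde\nu$, $s_k=\sum_jF_{jk}$ and $\hat v_k=[s_k/\|\hat K_k\|^2]_0^{C_0}$. Then set
> $$\hat Q=\sum_ks_ku_ku_k^\top,\qquad \hat G=\sum_{j,k}u_{jk}\,u_k\big(\hat w_{jk}\tilde T_{jk}\Pi+F_{jk}\hat v_j\hat\theta_j\big).$$
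>
> 4. Let $\hat W$ minimize $\|(\hat K+\hat Q)W'\hat\Theta_m-\hat G\|_{\rm F}$ over $W'\in\mathbb K$. Put $P_m=\mathbf I-\hat K\hat W$.
>
> **Output:** $\hat{\mathcal B}=\hat\Theta\times_{m=1}^MP_m$.

### 3.3 Decision Threshold

If $N\ge1$, let $\bar{\mathcal Z}$ be the mean of the complete unlabeled tensors. The rule $\hat\delta_1$ chooses class 2 when $\langle\hat{\mathcal B},\mathcal Z-\bar{\mathcal Z}\rangle\ge0$.

Without complete tensors, we use the affine functions
$$\varphi_I(z)=\theta_Iz_I-\alpha_I,\qquad \varphi_{IJ}(z)=\kappa_{IJ}z_J-\nu_{IJ}z_I-\ell_{IJ}\quad(I\sim J\text{, ordered}).$$
By (3.3), all of them vanish at $z=\mathcal M$. We look for a combination whose gradient is close to $\mathcal B$.

For an array $a=(a_{IJ})$, let $\Lambda a=\sum a_{IJ}\nabla\varphi_{IJ}$. Let $\tilde\Lambda$ be the fold-1 estimate of this linear map. Choose $\hat a$ to minimize $\|\tilde\Lambda a-(\hat\Theta-\hat{\mathcal B})\|_{\rm F}$ over $\|a\|^2\le C_1d_{\max}$, where $C_1$ is the constant in (A.7). Using fold 3, form

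$$\hat h=\sum_I\tilde\varphi_I-\sum_{I\sim J}\hat a_{IJ}\tilde\varphi_{IJ}.\tag{3.8}$$

The rule $\hat\delta_0$ chooses class 2 when $\hat h(\mathcal Z)\ge0$.

## 4 Theoretical Results under Tucker Low-Rankness

We begin with the discriminant tensor.

**Theorem 4.1 (Low-rank discriminant tensor).** *Under Assumptions 2.1 and 2.2, for $n\ge n_*$,*
$$\mathbb E\|\hat{\mathcal B}-\mathcal B\|_{\rm F}^2\le C\,\frac{\mathrm{DF}}n+C\,\|\mathcal D\|_{\rm F}^2\,\frac{d_{\max}^3}{nd}.$$

**Remark 2.** The bound is uniform over all measurable mechanisms, including censoring on unknown sets. It needs no complete tensor, no lower bound on the singular values of $\mathcal B$, and no lower bound on the correlations. On $\mathcal H$, the second term is at most a constant times the first whenever $d_{\max}^2\lesssim d$.

Next we bound the excess risk of the two classifiers.

**Theorem 4.2 (Upper bound of misclassification rate).** *Let $n\ge n_*$. The following hold uniformly over $\mathcal H$.*

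*(i) If $N\ge1$, then* $\displaystyle\mathbb E\,\mathcal E(\hat\delta_1)\le C\Big(\frac{\mathrm{DF}}n+\frac{d_{\max}^3}{nd}+\frac1N\Big)$.

*(ii) Using no complete tensors,* $\displaystyle\mathbb E\,\mathcal E(\hat\delta_0)\le C\,\frac{d+d_{\max}^2}n$.

The lower bounds apply to all estimators and to all classifiers, linear or not.

**Theorem 4.3 (Lower bounds).** *For $n\ge1$ and $0\le N\le n$,*
$$\inf_{\check{\mathcal B}}\sup_{\mathcal H}\mathbb E\|\check{\mathcal B}-\mathcal B\|_{\rm F}^2\ge c\min\Big\{1,\frac{\mathrm{DF}}n\Big\},$$
$$\inf_{\check\delta}\sup_{\mathcal H}\mathbb E\,\mathcal E(\check\delta)\ge c\min\Big\{1,\ \frac{\mathrm{DF}}n+\min\Big(\frac dn,\frac1{N+1}\Big)\Big\}.$$

When $d_{\max}^2\le C_0d$, the three theorems establish the minimax rates (1.1) for all $n\ge1$ and $0\le N\le n$. In the cases not covered by the upper bounds, the rate is of constant order and a constant estimator attains it.

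**Remark 3.** The proof of Theorem 4.3 explains the term $d/n$. A common shift of both means by a distance $\tau$ can be almost absorbed into the mechanism. Its only trace is a change of order $\tau/d$ in the recording probability of each entry. This happens for every $p_0<1$, so even a small missing fraction incurs the cost.

## 5 Extensions

Apart from step 1, the procedure uses only matrix operations and convex programs of polynomial size. Step 1 can be made spectral under a signal-strength condition of the kind used by Chen, Han and Li (2024).

Let $U_m^0$ hold the top $r_m$ left singular vectors of $\mathrm{mat}_m(\tilde\Theta)$. Let $\hat U_m$ hold those of $\mathrm{mat}_m(\tilde\Theta\times_{l\ne m}U_l^{0\top})$. Replace step 1 by $\hat\Theta=\tilde\Theta\times_{m=1}^M\hat U_m\hat U_m^\top$.

**Proposition 5.1.** *Suppose that, for every $m$, the $r_m$th singular value of $\mathrm{mat}_m(\mathcal B)$ is at least $C_{\rm gap}\sqrt{(d_m+d_{-m})/n}$, for a sufficiently large constant $C_{\rm gap}$. Then Theorems 4.1 and 4.2 hold for the spectral version, with $C\|\mathcal D\|_{\rm F}^2e^{-d_{\max}}$ added to each bound.*

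Ranking needs no threshold. Let $\Phi$ be the standard normal distribution function. The area under the ROC curve of the score $\langle\mathcal B',\cdot\rangle$ is $\Phi(\Delta\cos\vartheta/\sqrt2)$, where $\vartheta$ is the angle between $\Sigma^{1/2}\mathcal B'$ and $\Sigma^{1/2}\mathcal B$. On $\mathcal H$, we have $1-\cos\vartheta\le C\|\mathcal B'-\mathcal B\|_{\rm F}^2$. Hence, if $d_{\max}^2\le C_0d$, the expected area of $\hat{\mathcal B}$ is within $C\,\mathrm{DF}/n$ of the optimum, even when $N=0$.

## 6 Conclusion

Under unknown self-masking, the discriminant tensor retains its complete-data minimax rate, although the Gaussian model is not identifiable. The threshold adds $\min\{d/n,1/(N+1)\}$ to the excess risk, and this term cannot be avoided.

Several questions remain open. Our bounds need not match when one mode dominates, and we have not tracked their dependence on $p_0$. We also have not treated masked test tensors or dependent missingness indicators.

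## References

- Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.* 24.
- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
- Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6.
- Bhattacharyya, A., Daskalakis, C., Gouleakis, T. and Wang, Y. (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.
- Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B* 81.
- Caramanis, C., Kalavasis, A. and Kouridakis, A. (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.
- Chen, E., Han, Y. and Li, J. (2024). High-dimensional tensor discriminant analysis with incomplete tensors. arXiv:2410.14783.
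- Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.
- Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79.
- Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Stat. Soc. B* 62.
- Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
- Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* 28.
- Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *J. Amer. Statist. Assoc.* 111.
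- Pan, Y., Mai, Q. and Zhang, X. (2019). Covariate-adjusted tensor classification in high dimensions. *J. Amer. Statist. Assoc.* 114.
- Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85.
- Reyero Lobo, A. D., Ayme, A., Boyer, C. and Scornet, E. (2024). A primer on linear classification with missing data. arXiv:2405.09196.
- Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66.
- Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.
- Sportisse, A., Boyer, C. and Josse, J. (2020). Estimation and imputation in probabilistic principal component analysis with missing not at random data. *NeurIPS* 33.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Yang, Z., Ning, Y. and Liu, H. (2018). On semiparametric exponential family graphical models. *J. Mach. Learn. Res.* 19.
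- Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

# Supplementary Material

## A Proofs for Main Theorems

### A.1 Proof of Theorem 4.1

The main probabilistic input is Lemma B.3(ii). It says that a fixed linear map $\mathsf A$ of the local estimation errors has expected squared norm at most $C\|\mathsf A\|_{\rm F}^2/n$. For a linear map of the errors in the fibre averages $\tilde\kappa_{jk},\tilde\nu_{jk}$, the bound becomes $C\|\mathsf A\|_{\rm F}^2/(nd_{-m})$.

**Step I. Upper bound for $\hat\Theta$.** Let $\xi$ be the supremum of $\langle\tilde\Theta-\Theta,\mathcal V\rangle$ over tensors $\mathcal V$ of norm at most one and Tucker rank at most $(2r_1,\dots,2r_M)$. Expanding $\|\tilde\Theta-\hat\Theta\|_{\rm F}^2\le\|\tilde\Theta-\Theta\|_{\rm F}^2$ gives $\|\hat\Theta-\Theta\|_{\rm F}\le2\xi$.

These $\mathcal V$ are the tensors $\mathcal C\times_{m=1}^MU_m$ with $\|\mathcal C\|_{\rm F}\le1$, $U_m\in\mathbb R^{d_m\times2r_m}$ and $\|U_m\|_2\le1$. Take a $1/(2M+2)$-net of each of these $M+1$ balls. By multilinearity, $\xi$ is at most twice the maximum over the product of the nets, which has at most $e^{C\,\mathrm{DF}}$ elements. Lemma B.3(i) therefore gives

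$$\mathbb E\|\hat\Theta-\Theta\|_{\rm F}^2\le4\,\mathbb E\xi^2\le C\,\mathrm{DF}/n.\tag{A.1}$$

**Step II. Upper bound for $\hat K$ and $\hat w$.** Fix $m$, and put $\epsilon_m^2=d_m^2/(nd_{-m})$. By (3.7), for $j\ne k$,
$$\nu_{kj}=(v_jw_{jk})\kappa_{jk}^2,\qquad \rho_{jk}^2=(v_jw_{jk})\nu_{jk},\qquad 0\le\nu_{jk}\le C_0\kappa_{jk}^2 .$$
Apply Lemma B.4 to the first identity, whose ratio $v_jw_{jk}$ lies in $[0,C_0]$. Since the local estimators are bounded, the other two relations give
$$|\hat w_{jk}-w_{jk}|\le C\big(|\tilde\nu_{jk}-\nu_{jk}|+|\tilde\nu_{kj}-\nu_{kj}|+|\tilde\kappa_{jk}-\kappa_{jk}|\big).$$
Projection onto $\mathbb K$ does not increase the distance to $K=w\odot\kappa$. Hence

$$\varepsilon:=\|\hat K-K\|_{\rm F}+\|\hat w-w\|_{\rm F}\quad\text{satisfies}\quad\mathbb E\varepsilon^2\le C\epsilon_m^2.\tag{A.2}$$

In Steps III and IV, we condition on fold 1 and assume $\varepsilon\le1$. Write $\mathbb E_2$ for the expectation over fold 2.

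**Step III. Upper bound for $\hat Q$.** Define $F^\circ=\hat w\odot\nu$ and $K^\circ_{jk}=K_{jk}(\hat w_{jk}/w_{jk})^{1/2}$. Then $\|K^\circ-K\|_{\rm F}\le C\varepsilon$. By (3.7),
$$s_k^\circ:=\sum_jF_{jk}^\circ=v_k\|K^\circ_k\|^2 .$$
Let $K'$ have columns $\|K_k^\circ\|u_k$. Column by column, $\|K'-\hat K\|_{\rm F}\le\|K^\circ-\hat K\|_{\rm F}\le C\varepsilon$. So $\sum_ks_k^\circ u_ku_k^\top=K'VK'^\top$ is within $C\varepsilon$ of $Q$ in Frobenius norm.

Both $s-s^\circ$ and $\sum_k(s_k-s_k^\circ)u_ku_k^\top$ are linear images of $\tilde\nu-\nu$. In each case the map has squared Frobenius norm $\sum_{j,k}\hat w_{jk}^2\le d_m^2$. Thus

$$\mathbb E_2\|s-s^\circ\|^2+\mathbb E_2\|\hat Q-Q\|_{\rm F}^2\le C(\epsilon_m^2+\varepsilon^2).\tag{A.3}$$

Lemma B.4 gives $\|K_k^\circ\|^2|\hat v_k-v_k|\le|s_k-s_k^\circ|+C\|\hat K_k-K_k^\circ\|$. Since $\|K_k\|\le C_0\|K_k^\circ\|$, it follows that

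$$\mathbb E_2\sum_k\|K_k\|^4(\hat v_k-v_k)^2\le C(\epsilon_m^2+\varepsilon^2).\tag{A.4}$$

This weighted bound is the only control of the variances that we use.

**Step IV. Upper bound for $\hat G$.** For a $d_m\times d_m$ matrix $B$, let $\Xi(B)$ be the matrix whose $j$th column is $\sum_ku_{jk}B_{jk}u_k$. Let $K''$ have columns $u_ku_k^\top(\hat w\odot\kappa)_k$. Because $u_ku_k^\top\hat K_k=\hat K_k$,
$$\|K''-\hat K\|_{\rm F}\le\|\hat w\odot\kappa-\hat K\|_{\rm F}\le C\varepsilon .$$
Put $\hat V=\mathrm{diag}(\hat v_j)$. Substituting (3.7) into $\hat G$ and using $\hat\Theta_m\Pi=\hat\Theta_m$ gives

$$
\begin{aligned}
\hat G-KV\hat\Theta_m={}&\sum_{j,k}u_{jk}\hat w_{jk}\,u_k(\tilde T_{jk}-T_{jk})\Pi\\
&+\{K''-\Xi(F^\circ)\}V(\Theta_m-\hat\Theta_m)\Pi\\
&+\big\{(K''-K)V+\Xi(F-F^\circ)\hat V+\Xi(F^\circ)(\hat V-V)\big\}\hat\Theta_m .
\end{aligned}
$$

The first line is a linear image of $\tilde T-T$. The map has squared Frobenius norm at most $\sum_{j,k}u_{jk}^2\|\Pi\|_{\rm F}^2\le d_mr_m$. So this line has second moment at most $Cd_mr_m/n$.

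For the second line, we show that $\|\Xi(F^\circ)\|_2\le C$. By (3.7),
$$0\le F^\circ_{jk}\le CK_{jk}^2\le C\|\hat K_k\|\,|\hat K_{jk}|+C(\hat K_{jk}-K_{jk})^2 .$$
For unit vectors $x$ and $y$, two applications of the Cauchy–Schwarz inequality give
$$
\begin{aligned}
|x^\top\Xi(F^\circ)y|&\le C\sum_k|\hat K_k^\top x|\sum_j|u_{jk}|\,|\hat K_{jk}y_j|+C\varepsilon^2\\
&\le C\|\hat K^\top x\|\Big(\sum_{j,k}\hat K_{jk}^2y_j^2\Big)^{1/2}+C\varepsilon^2\le C .
\end{aligned}
$$
Hence the second line has norm at most $C\|\hat\Theta-\Theta\|_{\rm F}$.

For the third line, $\|K''-K\|_{\rm F}\le C\varepsilon$ and $\mathbb E_2\|\Xi(F-F^\circ)\|_{\rm F}^2\le Cd_m/(nd_{-m})$. Since $K$ is symmetric, the $j$th column of $\Xi(F^\circ)$ has norm at most $\sum_kF^\circ_{jk}\le C\|K_j\|^2$. So (A.4) bounds $\mathbb E_2\|\Xi(F^\circ)(\hat V-V)\|_{\rm F}^2$. Altogether,

$$\mathbb E_2\|\hat G-KV\hat\Theta_m\|_{\rm F}^2\le C\Big\{\frac{d_mr_m}n+\|\hat\Theta-\Theta\|_{\rm F}^2+(\epsilon_m^2+\varepsilon^2)\|\hat\Theta\|_{\rm F}^2\Big\}.\tag{A.5}$$

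**Step V. Upper bound for $\hat{\mathcal B}$.** Put
$$e=\big(\|\hat K-K\|_{\rm F}+\|\hat Q-Q\|_{\rm F}\big)\|\hat\Theta\|_{\rm F}+\|\hat G-KV\hat\Theta_m\|_{\rm F}.$$
By (3.6), the objective in step 4 of the algorithm differs from $\|A_mK(W'-W)\hat\Theta_m\|_{\rm F}$ by at most $Ce$, uniformly over $W'\in\mathbb K$. Since $W\in\mathbb K$, we get $\|A_mK(\hat W-W)\hat\Theta_m\|_{\rm F}\le Ce$. Using $\|A_m^{-1}\|_2\le C_0^2$,
$$\|(P_m-A_m^{-1})\hat\Theta_m\|_{\rm F}=\|(\hat K\hat W-KW)\hat\Theta_m\|_{\rm F}\le Ce .$$

The left side is also at most $C\|\hat\Theta\|_{\rm F}$, whether or not $\varepsilon\le1$. With (A.3) and (A.5), its conditional second moment is therefore always at most
$$C\Big\{\frac{d_mr_m}n+\|\hat\Theta-\Theta\|_{\rm F}^2+\min(1,\epsilon_m^2+\varepsilon^2)\,\|\hat\Theta\|_{\rm F}^2\Big\}.$$
Now use $\|\hat\Theta\|_{\rm F}^2\le2\|\Theta\|_{\rm F}^2+2\|\hat\Theta-\Theta\|_{\rm F}^2$, the bound $\|\Theta\|_{\rm F}\le C_0\|\mathcal D\|_{\rm F}$, and (A.2). This gives

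$$\mathbb E\|(P_m-A_m^{-1})\hat\Theta_m\|_{\rm F}^2\le C\Big\{\frac{d_mr_m}n+\mathbb E\|\hat\Theta-\Theta\|_{\rm F}^2+\epsilon_m^2\|\mathcal D\|_{\rm F}^2\Big\}.\tag{A.6}$$

All the $P_m$ and $A_m^{-1}$ have bounded spectral norm. Replacing one mode at a time,
$$\|\hat{\mathcal B}-\mathcal B\|_{\rm F}\le C\|\hat\Theta-\Theta\|_{\rm F}+C\sum_m\|(P_m-A_m^{-1})\hat\Theta_m\|_{\rm F}.$$
Since $\epsilon_m^2=d_m^3/(nd)$, the theorem follows from (A.1) and (A.6). ∎

### A.2 Proof of Theorem 4.2

**Part (i).** The mixture has mean $\mathcal M$ and covariance $\Sigma+\mathcal D\mathcal D^\top/4\preceq C\mathbf I$. Hence
$$\mathbb E\langle\hat{\mathcal B},\mathcal M-\bar{\mathcal Z}\rangle^2\le\frac CN\,\mathbb E\|\hat{\mathcal B}\|_{\rm F}^2\le\frac CN+C\,\mathbb E\|\hat{\mathcal B}-\mathcal B\|_{\rm F}^2 .$$
Lemma B.5 and Theorem 4.1 give the claim.

**Part (ii).** We first show that there is an array $a^*$ with

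$$\Lambda a^*=\Theta-\mathcal B,\qquad\|a^*\|^2\le C_1d_{\max}.\tag{A.7}$$

Let $e_I$ be the coordinate tensors, and put $\beta_{IJ}=\Sigma_{IJ}/\sigma_I^2$. By (3.3), $\nabla\varphi_{IJ}=\kappa_{IJ}(e_J-\beta_{IJ}e_I)$. Since $\beta_{IJ}\beta_{JI}=\rho_{IJ}^2$,

$$\sigma_J^2\big(\nabla\varphi_{JI}+\beta_{JI}\nabla\varphi_{IJ}\big)=\sigma_J^2\kappa_{IJ}w_{IJ}\,e_I=\beta_{IJ}e_I .\tag{A.8}$$

Put $\mathcal Y^{(m)}=\mathcal B\times_{l<m}A_l$, so that $\|\mathcal Y^{(m)}\|_{\rm F}\le C$. Telescoping (3.5) gives
$$\Theta-\mathcal B=\sum_m\mathcal Y^{(m)}\times_m(A_m-\mathbf I)=\sum_m\ \sum_{I\sim J\text{ in mode }m}\mathcal Y_J^{(m)}\beta_{IJ}e_I .$$
Substituting (A.8) produces $a^*$ with $|a^*_{IJ}|\le C(|\mathcal Y^{(m)}_I|+|\mathcal Y^{(m)}_J|)$ for pairs in mode $m$. Each entry has fewer than $d_m$ neighbours in that mode. This proves (A.7), with $C_1$ depending only on $M$ and $C_0$.

Comparing $\hat a$ with the feasible point $a^*$,
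$$\|\Lambda\hat a-(\Theta-\mathcal B)\|_{\rm F}\le2\sqrt{C_1d_{\max}}\,\|\tilde\Lambda-\Lambda\|_2+2\|\hat\Theta-\Theta\|_{\rm F}+2\|\hat{\mathcal B}-\mathcal B\|_{\rm F}.$$
Each column of $\tilde\Lambda-\Lambda$ has at most two nonzero entries. So its squared spectral norm is at most twice its largest squared row norm. Lemma B.3(iii) then gives $\mathbb E\|\tilde\Lambda-\Lambda\|_2^2\le Cd_{\max}/n$. By (A.1), Theorem 4.1 and $\mathrm{DF}\le(M+1)d$,

$$\mathbb E\|\Theta-\Lambda\hat a-\mathcal B\|_{\rm F}^2\le C(d+d_{\max}^2)/n.\tag{A.9}$$

Condition on folds 1 and 2. The function $h=\sum\varphi_I-\sum\hat a_{IJ}\varphi_{IJ}$ has gradient $\Theta-\Lambda\hat a$ and vanishes at $\mathcal M$. Both $\nabla\hat h-\nabla h$ and $\hat h(\mathcal M)$ are linear images of the fold-3 errors. Since the entries of $\mathcal M$ are bounded, these maps have squared Frobenius norm at most $C(d+\|\hat a\|^2)\le Cd$. By Lemma B.3(ii), both second moments are at most $Cd/n$. Combining this with (A.9) and Lemma B.5 proves the claim. ∎

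### A.3 Proof of Theorem 4.3

All models below have $\Sigma=\mathbf I$ and $\Delta=1$. If a model has class densities $f_1,f_2$ and Bayes rule $\delta^*$, then $\mathcal E(\delta)=\frac12\int_{\delta\ne\delta^*}|f_2-f_1|$. Hence, for two models and any rule $\delta$,

$$\mathcal E(\delta)+\mathcal E'(\delta)\ge\frac12\int_{\delta^*\ne\delta^{*\prime}}\min\big(|f_2-f_1|,\,|f_2'-f_1'|\big).\tag{A.10}$$

**(a) The threshold.** Take $\mathcal U,p_*,L_*$ from Remark 1. For $\tau\ge0$, set
$$\mathcal M_2=(\tau+\tfrac12)\,\mathcal U,\qquad\mathcal M_1=(\tau-\tfrac12)\,\mathcal U,\qquad p_I(x)=p_*1\{|x|\le L_*\}\exp\Big(-\frac{\tau x}{\sqrt d}+\frac{\tau^2}{2d}\Big).$$
Here $\mathcal B=\mathcal U$ has rank one. Direct multiplication shows that the densities of the recorded values satisfy
$$g^{(2)}_{I,\tau}=e^{-\tau/(2d)}g_{I,0}^{(2)},\qquad g^{(1)}_{I,\tau}=e^{\tau/(2d)}g_{I,0}^{(1)} .$$

For $\tau$ below a small constant, $p_I\le1$ and the recording probabilities lie in $[p_0,1-c]$. The model then belongs to $\mathcal H$. Given that an entry is recorded, its law does not depend on $\tau$, and its recording probability changes by $O(\tau/d)$. The Kullback–Leibler divergence between the models $\tau$ and $0$ is thus at most $C\tau^2/d^2$ per masked entry.

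The entries are independent given the label, and each complete tensor contributes at most $\tau^2/2$. The total divergence is therefore at most $C\tau^2(n/d+N)$. Choose $\tau^2=c\min\{d/n,1/(N+1)\}$ with $c$ small. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation.

The two Bayes rules disagree on the slab $\tau/3\le\langle\mathcal U,z\rangle\le2\tau/3$. There, both density differences in (A.10) are at least $c\tau$ times the standard Gaussian density. So the two excess risks always sum to at least $c\tau^2$. One of the two expected excess risks is then at least $c\min\{d/n,1/(N+1)\}$.

**(b) The direction.** This is the usual complete-data argument, as in Cai and Zhang (2019) and Chen, Han and Li (2024). Take $p_I\equiv1$ and $\mathcal M_2=-\mathcal M_1=\mathcal B/2$, with $\|\mathcal B\|_{\rm F}=1$.

Tensors supported on the leading $r_1\times\cdots\times r_M$ block satisfy the rank constraint. So do tensors supported on $r_m$ fixed mode-$m$ fibres through that block. Hence the constraint set contains a linear space of dimension
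$$D=\max(r,d_1r_1,\dots,d_Mr_M)\ge\max\{2,\ \mathrm{DF}/(M+1)\}.$$

In this space, fix a unit vector $x_0$. Choose at least $\max(2,e^{cD})$ unit vectors $x_i\perp x_0$ at mutual distance at least $1/2$. Put $\mathcal B_i=\sqrt{1-\tau^2}\,x_0+\tau x_i$, with $\tau^2=c'\min(1,D/n)$. The mutual distances lie in $[\tau/2,2\tau]$. Since $N\le n$, the pairwise divergences are at most $2n\tau^2$. For small $c'$, every test among these models errs with probability at least $c$ under one of them (Tsybakov, 2009, Theorems 2.2 and 2.5). This proves the bound for estimating $\mathcal B$.

In the plane spanned by $\mathcal B_i$ and $\mathcal B_j$, the two Bayes rules disagree on a wedge of angle at least $c\tau$. Restrict to the middle third of this angle and to radii in $[1,2]$. This region has Gaussian measure at least $c\tau$. On it, both density differences are at least $c\tau$ times the Gaussian density.

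By (A.10), a rule can have excess risk below $c\tau^2$ in at most one of the models. Every classifier therefore defines a test, and its worst expected excess risk is at least $c\min(1,\mathrm{DF}/n)$. Together with (a), this proves the theorem. ∎

### A.4 Proof of Proposition 5.1

We follow the projection argument of Zhang and Xia (2018). Let $U_m$ be an orthonormal basis of the column space of $\Theta_m$. By Lemma B.3(i) and a net argument, with probability at least $1-Me^{-d_{\max}}$,
$$\|\mathrm{mat}_m(\tilde\Theta-\Theta)\|_2\le C\sqrt{(d_m+d_{-m})/n}\qquad\text{for all }m.$$
By (3.5), for large $C_{\rm gap}$ this is at most a quarter of the $r_m$th singular value of $\Theta_m$. On this event, Wedin's theorem shows that all singular values of $U_m^\top U_m^0$ are at least $1/2$.

Put $B=\mathrm{mat}_m(\Theta\times_{l\ne m}U_l^{0\top})$, and define $\tilde B$ likewise from $\tilde\Theta$. The matrix $\hat U_m\hat U_m^\top\tilde B$ is a best rank-$r_m$ approximation of $\tilde B$. As in Step I, it is within $2\xi$ of $B$. Hence
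$$\|(\mathbf I-\hat U_m\hat U_m^\top)\Theta_m\|_{\rm F}\le2^{M-1}\|(\mathbf I-\hat U_m\hat U_m^\top)B\|_{\rm F}\le2^M\xi .$$

The projected noise has norm at most $\xi$, so $\|\hat\Theta-\Theta\|_{\rm F}\le C\xi$ on this event. Off the event, the error is at most $\xi+\|\Theta\|_{\rm F}$. Thus (A.1) holds with the stated extra term. The remaining proofs use $\hat\Theta$ only through (A.1), its rank, and the fact that it depends on fold 1 alone. ∎

## B Technical Lemmas

The first lemma controls the dependence between entries.

**Lemma B.1.** *Let $Z=(Z_I)$ be a Gaussian vector split into blocks, whose covariance has eigenvalues in $[C_0^{-1},C_0]$.*

*(i) For measurable $f_I\ge0$ and $\lambda=C_0^2$, we have $\mathbb E\prod_If_I(Z_I)\le\prod_I\{\mathbb Ef_I(Z_I)^\lambda\}^{1/\lambda}$.*

*(ii) For each edge $\{I,J\}$ of a graph on the blocks, let $f_{IJ}$ be a square-integrable function of $(Z_I,Z_J)$. Then*
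$$\mathrm{Var}\Big(\sum_{\{I,J\}}f_{IJ}\Big)\le C\sum_{\{I,J\}}\mathbb Ef_{IJ}^2+C\sum_I\mathbb E\Big(\sum_{J\sim I}\mathbb E[f_{IJ}\mid Z_I]\Big)^2 .$$

*Proof.* Theorem 1 of Chen, Dafnis and Paouris (2015) gives the inequality in (i) whenever the covariance is at most $\lambda$ times its block diagonal, in the semidefinite order. This holds with $\lambda=C_0^2$.

For (ii), we use the spectral gap of the Gaussian Gibbs sampler (Amit, 1996):

$$\mathrm{Var}(f)\le C_0^2\sum_I\mathbb E\,\mathrm{Var}(f\mid Z_{-I}).\tag{B.1}$$

We include a proof. Let $\Omega$ be the precision matrix. For $f=a^\top Z$, the sum in (B.1) equals $\sum_Ia_I^\top(\Omega_{II})^{-1}a_I\ge C_0^{-1}\|a\|^2$, so (B.1) holds. Thus, on the first Wiener chaos, the conditional expectations given $Z_{-I}$ are orthogonal projections $\mathsf E_I$ with $\sum_I(\mathbf I-\mathsf E_I)\succeq C_0^{-2}\mathbf I$. On the $k$th chaos they act as $\mathsf E_I^{\otimes k}$ (Janson, 1997, Chapter 4). Since $\mathsf E_I^{\otimes k}\preceq\mathsf E_I\otimes\mathbf I^{\otimes(k-1)}$, the same bound holds on every chaos of order $k\ge1$. This proves (B.1).

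By (B.1), the variance in (ii) is at most $C\sum_I\mathbb E(\sum_{J\sim I}f_{IJ})^2$. Given $Z_I$, the other blocks are Gaussian, with covariance eigenvalues in the same interval. A second application of (B.1) gives
$$\mathrm{Var}\Big(\sum_{J\sim I}f_{IJ}\,\Big|\,Z_I\Big)\le C\sum_{J\sim I}\mathbb E[f_{IJ}^2\mid Z_I].$$
Adding the squared conditional mean and taking expectations proves (ii). ∎

The next lemma treats one local problem. It uses a stochastic expansion of the type in Bhattacharya and Ghosh (1978), with constants that are uniform over the mechanisms.

**Lemma B.2.** *Every local estimator is bounded by $C$ and has the following properties.*

*(i) The sub-Gaussian norm of $\|\tilde\eta-\eta\|$ is at most $C/\sqrt n$.*

*(ii) $\|\mathbb E\tilde\eta-\eta\|\le Cn^{-M-1}$.*

*(iii) $\tilde\eta-\eta=\sum_i\omega_i\psi_i+\varrho$, where $i$ ranges over the units and $(\mathbb E\|\varrho\|^{2M+2})^{1/(2M+2)}\le C/n$. The deterministic weights satisfy $|\omega_i|\le C/n$ and are common to all local problems. The vectors $\psi_i=-\mathsf H^{-1}\nabla\mathcal L_i(\eta)$ are centered and bounded, where $\mathsf H=\mathbb E\nabla^2\mathcal L(\eta)\succeq c\mathbf I$.*

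*Proof.* The measure $\mathsf P_0$ is supported on a fixed interval or square. It has density at most $C$ and mass at least $p_0^2/4$. A nonzero polynomial vanishes only on a null set. By compactness of the unit sphere, the Lebesgue measure of $\{|a^\top f|\le s\}$ within this interval or square tends to zero as $s\to0$, uniformly over unit vectors $a$. Hence $\int ff^\top d\mathsf P_0\succeq c\mathbf I$. The expected loss is therefore $c$-strongly convex on the ball of radius $R$.

Put $q=2M+2$. Let $\Psi_k$ be the gradient of the average loss of $k$ units, let $\Psi=\mathbb E\Psi_k$, and define
$$\zeta_k=\max_{0\le j\le q}\ \sup_{\|\eta'\|\le R}\|\nabla^j(\Psi_k-\Psi)(\eta')\| .$$
Expand $e^{\eta'^\top f}$ in its power series and apply Hoeffding's inequality to each empirical moment. Since $f$ is bounded, the resulting series of sub-Gaussian norms converges. So $\zeta_k\le C$, and its sub-Gaussian norm is at most $C/\sqrt k$.

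Write $x=\hat\eta_{(k)}-\eta$. If $\zeta_k$ is below a small constant, the empirical loss is strongly convex, its minimizer is interior, and $\|x\|\le C\zeta_k$. Put $D_j=\nabla^j(\Psi_k-\Psi)(\eta)$. Taylor's formula applied to $\Psi_k(\eta+x)=0$ gives
$$x=-\mathsf H^{-1}\Big\{D_0+D_1x+\sum_{j=2}^{q-1}\frac1{j!}\big(\nabla^j\Psi(\eta)+D_j\big)[x,\dots,x]\Big\}+O(\zeta_k^q).$$
The expression in braces is $C\zeta_k$-Lipschitz in $x$ on $\|x\|\le C\zeta_k$. So each substitution of the equation into itself gains one power of $\zeta_k$. After $q$ substitutions,

$$x=\mathsf p(D_0,\dots,D_{q-1})+O(\zeta_k^q).\tag{B.2}$$

Here $\mathsf p$ is a polynomial of degree less than $q$, with no constant term and with linear part $-\mathsf H^{-1}D_0$. Its coefficients are bounded and do not depend on $k$. If $\zeta_k$ exceeds the small constant, both (B.2) and $\|x\|\le C\zeta_k$ hold because every term is bounded. Taking the combination (3.4) proves (i) and (iii).

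The entries of the $D_j$ are centered averages of $k$ bounded i.i.d. variables. By the moment–cumulant formula, the expectation of a nonempty product of such averages is a polynomial in $1/k$ with no constant term. Its coefficients are bounded and do not depend on $k$. So (B.2) gives
$$\mathbb Ex=\sum_{s=1}^Mb_sk^{-s}+O(k^{-M-1})$$
for some bounded vectors $b_s$ that do not depend on $k$. The weights in (3.4) cancel the sum, which proves (ii). ∎

The local problems overlap and all use the same tensors. The next lemma shows that their errors nevertheless obey the second-moment bounds of independent noise.

**Lemma B.3.** *Let $\boldsymbol\eta$ stack the parameters of all local problems, and let $\tilde{\boldsymbol\eta}$ stack their estimates from one fold. For a pair, let $\eta_{IJ}$ collect the parameters of both classes. If $n\ge n_*$, the following hold.*

*(i) $\|\mathbb E\tilde{\boldsymbol\eta}-\boldsymbol\eta\|\le C/n$, and $\mathbb E\exp\langle a,\tilde\Theta-\mathbb E\tilde\Theta\rangle\le\exp(C\|a\|^2/n)$ for every $a$.*

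*(ii) $\mathbb E\|\mathsf A(\tilde{\boldsymbol\eta}-\boldsymbol\eta)\|^2\le C\|\mathsf A\|_{\rm F}^2/n$ for every deterministic matrix $\mathsf A$.*

*(iii) $\mathbb E\max_I\sum_{J\sim I}\|\tilde\eta_{IJ}-\eta_{IJ}\|^2\le Cd_{\max}/n$.*

*Proof.* Realize each mask as $\mathcal S_I=1\{\Phi(\chi_I)\le p_I(\mathcal X_I)\}$, with independent standard normal variables $\chi_I$. Let the block $Z_I$ collect $\mathcal X_I$ and $\chi_I$ over all tensors in the fold. Lemma B.1 applies to these blocks. Each local estimator is a function of one block or of two.

(i) There are at most $Cd\,d_{\max}\le Cn^{M+1}$ local problems, so Lemma B.2(ii) gives the bias bound. Apply Lemma B.1(i) to $f_I=\exp\{a_I(\tilde\theta_I-\mathbb E\tilde\theta_I)\}$ and use Lemma B.2(i). This gives the exponential bound. The same argument applies to $(\tilde\alpha_I)$.

(ii) It suffices to treat one row of $\mathsf A$. Part (i) handles the bias and the single-entry problems, so it remains to bound the variance for pairs.

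Consider one unit and one pair problem. Since $\|\eta\|\le C|\rho_{IJ}|$,
$$\nabla\mathcal L(\eta)=\int f\,d(\hat{\mathsf P}_0-\hat{\mathsf P}_1)+O(|\rho_{IJ}|).$$
Exchanging the two tensors of the class at entry $J$ alone exchanges $\hat{\mathsf P}_0$ and $\hat{\mathsf P}_1$. So the integral would have conditional mean zero given $Z_I$ if the two blocks were independent.

Within one unit, the $\chi^2$-divergence of the joint law of the two blocks from the product of its marginals is $w_{IJ}^{-4}-1\le C\rho_{IJ}^2$. The integral is bounded, so the Cauchy–Schwarz inequality gives

$$\mathbb E\big\|\mathbb E[\psi_{i,IJ}\mid Z_I]\big\|^2\le C\rho_{IJ}^2 .\tag{B.3}$$

These conditional means are centered and independent across units. By Lemma B.2(iii),
$$\mathbb E\big\|\mathbb E[\tilde\eta_{IJ}-\eta_{IJ}\mid Z_I]\big\|^2\le C\Big(\frac{\rho_{IJ}^2}n+\frac1{n^2}\Big).$$
The sum of the right side over $J\sim I$ is at most $C/n$. Indeed, $\sum_J\rho_{IJ}^2\le C$, and $I$ has at most $Mn$ neighbours.

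Apply Lemma B.1(ii) to $f_{IJ}=a_{IJ}^\top(\tilde\eta_{IJ}-\eta_{IJ})$. Bound its first sum by Lemma B.2(i), and its second by the Cauchy–Schwarz inequality over $J$. The variance is at most $C\|a\|^2/n$, which proves (ii).

(iii) Fix $I$, and let $\psi_i^I=(\psi_{i,IJ})_{J\sim I}$. Its norm is at most $C\sqrt{d_{\max}}$. By (B.3) and Lemma B.1(ii) for one unit, its covariance is at most $C\mathbf I$.

We use Talagrand's inequality (Massart, 2000) in the following form. Let $X$ be a sum of independent centered vectors of norm at most $B$, with $\mathrm{Cov}(X)\preceq\sigma^2\mathbf I$. Then $\|X\|\le C(\mathbb E\|X\|+\sigma\sqrt x+Bx)$ with probability at least $1-e^{-x}$. A union bound over $I$ and integration of the tail give
$$\mathbb E\max_I\Big\|\sum_i\omega_i\psi_i^I\Big\|^2\le C\Big(\frac{d_{\max}}n+\frac{\log d}n+\frac{d_{\max}\log^2d}{n^2}\Big)\le\frac{Cd_{\max}}n ,$$
where we used $d\le d_{\max}^M\le n^M$.

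By the moment bound in Lemma B.2(iii), the maximum of $\|\varrho\|^2$ over all local problems has expectation at most $C(n^{M+1})^{1/(M+1)}n^{-2}=C/n$. Summing over the neighbours of an entry proves (iii). ∎

Each of $\tilde\kappa_{IJ},\tilde\nu_{IJ},\tilde T_{IJ},\tilde\ell_{IJ}$ is a fixed combination of at most two coordinates of $\tilde{\boldsymbol\eta}$, and each coordinate is used a bounded number of times. So Lemma B.3(ii) also applies to these derived estimates.

**Lemma B.4 (Clipped ratios).** *Let $x=\beta z$, with $z\ge0$ and $\beta\in[0,C_0]$. For any $\hat x$ and any $\hat z\ge0$, the estimate $\hat\beta=[\hat x/\hat z]_0^{C_0}$ satisfies*
$$z\,|\hat\beta-\beta|\le|\hat x-x|+2C_0|\hat z-z| .$$

*Proof.* Clipping does not increase the distance to $\beta$. Hence $\hat z|\hat\beta-\beta|\le|\hat x-\beta\hat z|\le|\hat x-x|+C_0|\hat z-z|$, and this also holds when $\hat z=0$. Add the inequality $|z-\hat z|\,|\hat\beta-\beta|\le C_0|\hat z-z|$. ∎

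**Lemma B.5 (Affine scores).** *Consider a model in $\mathcal H$. Let $h$ be affine with gradient $\mathcal B'$, and let $\delta$ choose class 2 when $h\ge0$. Then*
$$\mathcal E(\delta)\le C\big\{\|\mathcal B'-\mathcal B\|_{\rm F}^2+h(\mathcal M)^2\big\}.$$

*Proof.* We may assume $\|\Sigma^{1/2}(\mathcal B'-\mathcal B)\|\le\Delta/2$, since otherwise the bound is trivial. Let $\vartheta$ be the angle between $\Sigma^{1/2}\mathcal B'$ and $\Sigma^{1/2}\mathcal B$, and put $u=h(\mathcal M)/\|\Sigma^{1/2}\mathcal B'\|$. The misclassification probability of $\delta$ is
$$\tfrac12\Phi\big(-\tfrac\Delta2\cos\vartheta+u\big)+\tfrac12\Phi\big(-\tfrac\Delta2\cos\vartheta-u\big)\le\Phi\big(-\tfrac\Delta2\big)+\tfrac\Delta2(1-\cos\vartheta)+Cu^2 .$$
The first term on the right is the Bayes error. Finally, $1-\cos\vartheta\le2\|\Sigma^{1/2}(\mathcal B'-\mathcal B)\|^2/\Delta^2$ and $|u|\le2|h(\mathcal M)|/\Delta$. ∎
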